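\documentclass[12pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{\textbf{Limits of the Primal--Inverse Inequality:\\ Gaussian Rigidity and Conic Recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ky proved that Gaussian width satisfies \(w(G^{1/2}T)\,w(G^{-1/2}T)\ge w(T)^2\) for every compact set \(T\) and every Fisher matrix \(G\). We determine how far this inequality extends to the two quantities that Fisher widths approximate: fluctuations of the score, and recovery thresholds.

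For scores, we prove a dimension-free converse. If the width \(w^X\) of a symmetric random vector \(X\) satisfies the inequality up to a factor \(K\), then, for some \(\sigma>0\) and all \(T\),
\[
    cK^{-1}\sigma\,w(T)\le w^X(T)\le CK^{1/2}\sigma\,w(T).
\]
Both exponents are optimal, and \(K=1\) forces \(w^X=\sigma w\). We also find the order of the best factor for i.i.d.\ coordinates with regular moments. For Rademacher averages and \(\|\log G\|\le\eta\le1\), it is \(1+\eta\sqrt{\log d}+\eta^4\log d\). For scores with leverage of order \(d\), the sample size that guarantees a bounded factor has order exactly \(d\log d\).

For recovery, we prove the inequality for statistical dimension with the constant \(4\kappa/(1+\kappa)^2\), where \(\kappa\) is the condition number of \(G\). This constant is optimal for every \(\kappa\). In particular, a metric and its inverse can both lower the recovery threshold of one signal by an arbitrarily large factor.
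\end{abstract}

\section{Introduction}

\subsection{From a Gaussian inequality to its converse}

Let \(w(T)=\E\sup_{t\in T}\langle g,t\rangle\), where \(g\sim N(0,I_d)\). For a Fisher matrix \(G\succ0\), \citet{ky2026a} defined the Fisher width \(w_G(T)=w(G^{1/2}T)\), and \citet[Theorem~5.3]{ky2026b} proved the primal--inverse inequality
\begin{equation}
\label{eq:ky}
    w_G(T)\,w_{G^{-1}}(T)\ge w(T)^2 .
\end{equation}
The constant is attained at \(G=I_d\), so the natural way to strengthen \eqref{eq:ky} is to widen its scope.

The statistical role of these widths suggests two extensions. In learning, \(G^{1/2}g\) stands in for a normalized score, which is Gaussian only in the limit. One would like \eqref{eq:ky} for the score itself, or for Rademacher complexity. In recovery, the number of measurements is governed by the statistical dimension of a deformed descent cone. One would like \eqref{eq:ky} for that quantity.

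We settle both questions. The first extension holds up to a constant only for widths that are already equivalent to Gaussian width on every set. Thus \eqref{eq:ky} characterizes Gaussian width, and the characterization is stable uniformly in the dimension. The second extension loses exactly the Kantorovich constant of \(G\).

The main construction is a metric that couples three orthogonal copies of a set. We combine the copies so that one of them is present in \(T\) but cancels exactly from both \(G^{1/2}T\) and \(G^{-1/2}T\). If that copy has much larger width than the other two, the product inequality fails.

\subsection{Related work}

\noindent\textbf{Fisher widths.}
The closest work is \citet{ky2026b}, where \eqref{eq:ky} is derived from the Sudakov--Fernique theorem. That paper also bounds empirical fluctuations from below on Fisher balls, and its Remark~3.5 leaves general sets open. Proposition~\ref{prop:minoration} gives such a bound for the linear score term under bounded leverage.

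\medskip
\noindent\textbf{Non-Gaussian widths.}
Rademacher and Gaussian averages differ by at most a factor of order \(\sqrt{\log d}\) \citep[Chapter~4]{ledoux1991}. Hence \eqref{eq:ky} holds for Rademacher averages with a loss of order \(\log d\). This comparison does not show that any loss is necessary, and for diagonal \(G\) there is none. Suprema of processes with independent coefficients are characterized by \citet{bednorz2014} in the Bernoulli case and by \citet{latala2015} under moment regularity. Our estimates for independent coordinates use the standard truncation and Paley--Zygmund arguments of this area. The recent counterexamples of \citet{zhao2026} and \citet{fu2026} concern a different limitation of Gaussian width, its failure to control restricted eigenvalues under small-ball assumptions.

\medskip
\noindent\textbf{Characterizations of Euclidean structure.}
Our converse is similar in spirit to the exact and isomorphic characterizations of Hilbert space by projections, due to \citet{kakutani1939} and \citet{lindenstrauss1971}. Comparing two copies of a set through a graph over one of them is a classical device in that subject. Here a third copy is needed, because one positive-definite matrix and its inverse must cancel the same component.

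\medskip
\noindent\textbf{Conditioning in convex recovery.}
The statistical dimension \(\delta\) locates the phase transition of Gaussian convex recovery \citep{amelunxen2014}. If \(G\) has condition number \(\kappa\), the bounds of \citet{amelunxen2020} give
\(\delta(G^{1/2}\cC)\,\delta(G^{-1/2}\cC)\ge\kappa^{-2}\delta(\cC)^2\).
Theorem~5.3 and Proposition~5.5 of \citet{ky2026b} give the lower bound \(\kappa^{-1}(\delta(\cC)-1)_+^2\). We remove the additive loss and find the optimal constant.

\subsection{Main contributions}

Let \(K(X)\) be the smallest factor with which \eqref{eq:ky} holds when \(g\) is replaced by \(X\). Let \(\Delta(X)\) be the multiplicative distance from the width of \(X\) to Gaussian width. Both are defined in Section~\ref{sec:widths}.

\begin{enumerate}

\item \textbf{A dimension-free converse with optimal exponents.}
Every symmetric random vector satisfies
\[
    c\,\Delta(X)^{2/3}\le K(X)\le\Delta(X)^2
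\]
(Theorem~\ref{thm:converse}), and \(K(X)=1\) only if \(\Delta(X)=1\) (Theorem~\ref{thm:exact}). Neither exponent can be improved (Theorems~\ref{thm:iid} and~\ref{thm:exponents}).

\item \textbf{The exact order of the loss.}
For i.i.d.\ symmetric coordinates \(\xi\) with regular moments,
\[
    K(X)\asymp\max_{1\le p,q\le\log(ed)}\frac{q\,\|\xi\|_p^2}{p\,\|\xi\|_q^2}.
\]
We also determine how the loss depends on the anisotropy of \(G\) (Theorem~\ref{thm:iid}).

\item \textbf{A sample-size threshold.}
If the whitened score is symmetric and its squared norm is \(O(d)\), the loss is bounded once \(n\gtrsim d\log d\). In a logistic model of this type it diverges whenever \(n=o(d\log d)\) (Theorem~\ref{thm:sample}).

\item \textbf{The sharp conic inequality.}
Every closed convex cone satisfies
\[
    \delta(G^{1/2}\cC)\,\delta(G^{-1/2}\cC)\ge\frac{4\kappa}{(1+\kappa)^2}\,\delta(\cC)^2,
\]
and descent cones of norms show that the constant is optimal (Theorem~\ref{thm:cone}).

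\end{enumerate}

\section{Score Widths}
\label{sec:widths}

\subsection{Definitions and basic properties}

We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|\) for the operator norm, and \(\|\xi\|_p=(\E|\xi|^p)^{1/p}\). Constants \(c,C>0\), including those implicit in \(\asymp\), are universal unless stated otherwise. We set \(\ell:=\log(ed)\).

Throughout, \(X\) is a symmetric integrable random vector in \(\R^d\) that is not supported on a hyperplane. Its width is
\[
    w^X(T):=\E h_T(X),\qquad h_T(x):=\sup_{t\in T}\langle x,t\rangle .
\]
Since \(w^X(T)=\frac12w^X(T-T)\), we lose nothing by considering only compact sets with \(T=-T\). In ratios we exclude \(T=\{0\}\). With \(\rad(T):=\max_{t\in T}|t|\), we will often use
\begin{equation}
\label{eq:elementary}
    w(T)\ge\sqrt{2/\pi}\,\rad(T),
    \qquad
    \sqrt{2d/\pi}\le\E|g|\le\sqrt d .
\end{equation}

\begin{definition}[Primal--inverse loss]
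For \(0<\eta\le\infty\), let
\[
    K_\eta(X):=\sup_T\ \sup_{G\succ0,\ \|\log G\|\le\eta}\
    \frac{w^X(T)^2}{w^X(G^{1/2}T)\,w^X(G^{-1/2}T)},
    \qquad K(X):=K_\infty(X).
\]
\end{definition}

\begin{definition}[Distance to Gaussian width]
Let \(\sigma:=\E|X|/\E|g|\), and set
\[
    \alpha(X):=\sup_T\frac{w^X(T)}{\sigma w(T)},\qquad
    \beta(X):=\sup_T\frac{\sigma w(T)}{w^X(T)},\qquad
    \Delta(X):=\alpha(X)\beta(X).
\]
The \emph{contraction constant} \(D(X)\) is the least \(D\) such that
\(w^X(MT)\le D\|M\|\,w^X(T)\) for all \(T\) and all \(M\in\R^{d\times d}\).
\end{definition}

We omit the argument \(X\) when it is clear. Taking \(G=I_d\) shows that \(K_\eta\ge1\).

\begin{lemma}[Basic properties]
\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For \(S\subset\R^m\), the map \(M\mapsto w^X(MS)\) is a seminorm on \(\R^{d\times m}\).
\item If \(U\) is a Haar orthogonal matrix, then \(\E_U w^X(UT)=\sigma w(T)\).
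\item We have \(w(MT)\le\|M\|\,w(T)\), and \(1\le D\le\Delta<\infty\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(i) follows from \(w^X(MS)=\E h_S(M^\top X)\). For~(ii), both \(U^\top X\) and \(g\) have a uniform direction that is independent of their length. For~(iii), every contraction is a convex combination of orthogonal matrices, so~(i) and rotation invariance give the bound for \(w\). Then
\(w^X(MT)\le\alpha\sigma\|M\|w(T)\le\alpha\beta\|M\|w^X(T)\).
Finally, \(\Delta<\infty\) because, for fixed \(X\), both widths are comparable to \(\rad(T)\).
\end{proof}

\begin{proposition}[Upper bounds on the loss]
\label{prop:upper}
We have \(K\le D^2\). For \(0<\eta\le1\),
\[
    K_\eta\le2+4\eta D+\eta^4D^2 .
\]
\end{proposition}

\begin{proof}
Put \(A=G^{1/2}\), \(x=w^X(AT)\) and \(y=w^X(A^{-1}T)\). For \(s>0\), the matrix \(B=(sA+s^{-1}A^{-1})^{-1}\) has norm at most \(1/2\), and \(I=sBA+s^{-1}BA^{-1}\). Hence
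\[
    w^X(T)\le\frac D2\,(sx+s^{-1}y).
\]
Choosing \(s=\sqrt{y/x}\) gives \(K\le D^2\).

Now let \(\|\log G\|\le\eta\le1\). We may assume \(x\le y\). We have
\[
    A^{-1}=A+(G^{-1}-I)A,
    \qquad
    2I=A+A^{-1}-(I-A^{-1})^2A,
\]
with \(\|G^{-1}-I\|\le2\eta\) and \(\|I-A^{-1}\|\le\eta\). Therefore \(y\le(1+2\eta D)x\) and \(2w^X(T)\le2y+\eta^2Dx\). It follows that
\[
    \frac{w^X(T)}{\sqrt{xy}}\le\sqrt{1+2\eta D}+\frac{\eta^2D}{2},
\]
and squaring proves the claim.
\end{proof}

\begin{remark}[Diagonal metrics]
For \(X=g\) we have \(D=1\), which recovers \eqref{eq:ky}. If the law of \(X\) is invariant under coordinate sign changes, diagonal contractions do not increase \(w^X\). The same proof then gives constant \(1\) for every diagonal \(G\). For such laws, only nondiagonal metrics can cause a loss.
\end{remark}

\subsection{Statistical interpretation}
\label{subsec:interpretation}

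Let \(\zeta_1,\ldots,\zeta_n\) be i.i.d.\ whitened scores of a model with Fisher matrix \(G\), and put
\[
    S_n:=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i .
\]
The linear part of the centered empirical risk has expected supremum \(w^{S_n}(G^{1/2}T)/\sqrt n\) over \(T\). Fisher width is obtained by replacing \(S_n\) with \(g\).

For example, take logistic regression at \(\theta_0=0\) with covariate \(2G^{1/2}Z\), where \(\E ZZ^\top=I_d\). The Fisher matrix is \(G\), and the whitened score is \(\zeta=\varepsilon Z\) for an independent random sign \(\varepsilon\). The law of \(\zeta\) does not depend on \(G\). Thus \(K(S_n)\) compares three logistic models, with Fisher matrices \(G\), \(I_d\) and \(G^{-1}\). The three widths, divided by \(\sqrt n\), are the Rademacher complexities of the linear class \(T\) under the designs \(G^{1/2}Z\), \(Z\) and \(G^{-1/2}Z\).

\section{A Dimension-Free Converse}
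\label{sec:converse}

\subsection{Two families of metrics}

The first family gives the term of order \(\eta\) in Proposition~\ref{prop:upper}, and the second gives the term of order \(\eta^4\). In both lemmas, \(0<\eta\le1\).

\begin{lemma}[Symmetric perturbations]
\label{lem:first}
For every \(T\) and every symmetric matrix \(B\),
\[
    w^X(BT)\le\frac{16K_\eta}{\eta}\,\|B\|\,w^X(T).
\]
\end{lemma}

\begin{proof}
Let \(\phi(M)=w^X(MT)\). Let \(B\) maximize \(\phi\) among symmetric matrices of norm at most one. It suffices to treat this \(B\). Put \(s=\eta/4\) and \(\mu=\max\{\phi(I),s\phi(B)\}\).

Since \(\phi\) is a seminorm, \(\phi(I+sB)+\phi(I-sB)\ge2\mu\). After changing the sign of \(B\) if necessary, \(A:=I+sB\) satisfies \(\phi(A)\ge\mu\). By maximality \(\phi(B^2)\le\phi(B)\), so
\[
    \phi(A^2)\le\phi(I)+(2s+s^2)\phi(B)\le4\mu .
\]
The metric \(G=A^2\) has \(\|\log G\|\le-2\log(1-s)\le\eta\). Testing it on the set \(AT\) gives
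\[
    K_\eta\ge\frac{\phi(A)^2}{\phi(A^2)\phi(I)}
    \ge\frac{\mu}{4\phi(I)}
    \ge\frac{\eta\,\phi(B)}{16\,\phi(I)} .
    \qedhere
\]
\end{proof}

\begin{lemma}[Three-block cancellation]
\label{lem:three}
Let \(J_0,J_1,J_2:\R^m\to\R^d\) be linear isometries with mutually orthogonal ranges. For every \(S\subset\R^m\),
\[
    w^X(J_0S)\le\frac{75\sqrt{K_\eta}}{\eta^2}\,
    \bigl(w^X(J_1S)+w^X(J_2S)\bigr).
\]
\end{lemma}

\begin{proof}
Set
\[
    J_\pm:=\frac{J_2\pm J_0}{\sqrt2},\qquad
    H:=J_+J_1^\top+J_1J_+^\top,\qquad
    G:=e^{\eta H}.
\]
Then \(\|H\|=1\), \(HJ_+=J_1\), \(HJ_1=J_+\) and \(HJ_-=0\). Hence
\[
    G^{\pm1/2}J_+=\cosh(\eta/2)J_+\pm\sinh(\eta/2)J_1,
    \qquad
    G^{\pm1/2}J_-=J_- .
\]
Let \(\tau=\tanh(\eta/4)\), so that \(\eta/5\le\tau\le1/4\), and define
\[
    J:=J_2-\tau^2J_0=\frac{1-\tau^2}{\sqrt2}J_++\frac{1+\tau^2}{\sqrt2}J_- .
\]
Since \((1-\tau^2)\cosh(\eta/2)=1+\tau^2\) and \((1-\tau^2)\sinh(\eta/2)=2\tau\),
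\[
    G^{\pm1/2}J=(1+\tau^2)J_2\pm\sqrt2\,\tau J_1 .
\]
The component \(J_0\) has cancelled for both signs.

Put \(a=w^X(J_1S)+w^X(J_2S)\). Both widths \(w^X(G^{\pm1/2}JS)\) are at most \(2a\), so \(w^X(JS)\le2\sqrt{K_\eta}\,a\). Therefore
\[
    \tau^2w^X(J_0S)\le w^X(JS)+w^X(J_2S)\le3\sqrt{K_\eta}\,a .
    \qedhere
\]
\end{proof}

\subsection{Gaussian rigidity}

\begin{theorem}[Converse to the primal--inverse inequality]
\label{thm:converse}
For every \(X\), every \(0<\eta\le1\) and every \(T\),
\begin{equation}
\label{eq:converse}
    \frac{c\,\eta}{K_\eta}\,\sigma w(T)
    \le w^X(T)\le
    \frac{C\sqrt{K_\eta}}{\eta^2}\,\sigma w(T).
\end{equation}
Consequently,
\begin{equation}
\label{eq:two-thirds}
    c\,\Delta^{2/3}\le K_1\le K\le\Delta^2 .
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, let \(\Gamma\) be a \(d\times d\) standard Gaussian matrix independent of \(X\), and let \(W=(\Gamma+\Gamma^\top)/\sqrt2\). For fixed \(x\), the vector \(Wx\) is centered Gaussian with covariance \(|x|^2I+xx^\top\). Jensen's inequality gives \(\E h_T(Wx)\ge|x|\,w(T)\). Also \(\E\|W\|\le\sqrt2\,\E\|\Gamma\|\le2\sqrt{2d}\). By Lemma~\ref{lem:first},
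\[
    \E|X|\,w(T)\le\E_W w^X(WT)\le\frac{32\sqrt{2d}\,K_\eta}{\eta}\,w^X(T).
\]
Since \(\E|X|\ge\sigma\sqrt{2d/\pi}\), the lower bound follows.

For the upper bound, suppose first that \(d\le2\). Then \(w^X(T)\le\E|X|\rad(T)\le\sqrt\pi\,\sigma w(T)\) by \eqref{eq:elementary}.

If \(d\ge3\), write \(\R^d\) as an orthogonal sum of at most five subspaces of dimension at most \(\lfloor d/3\rfloor\). Let \(E\) be one of them, let \(P_E\) be the orthogonal projection onto it, and put \(S=P_ET\). Let \(J_0\) be the inclusion of \(E\). Choose isometries \(J_1,J_2:E\to E^\perp\) with orthogonal ranges, and let \(U\) be a Haar orthogonal map of \(E^\perp\). Lemma~\ref{lem:basic}(ii), applied in \(E^\perp\), gives
\[
    \E_U w^X(UJ_iS)=\frac{\E|P_{E^\perp}X|}{\E|P_{E^\perp}g|}\,w(S)\le2\sigma w(T),
    \qquad i=1,2.
\]
Here we used \(\dim E^\perp\ge2d/3\), \eqref{eq:elementary} and \(w(S)\le w(T)\). Apply Lemma~\ref{lem:three} to \((J_0,UJ_1,UJ_2)\) and average over \(U\). This yields
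\[
    w^X(P_ET)\le300\,\eta^{-2}\sqrt{K_\eta}\,\sigma w(T).
\]
Summing over the subspaces proves \eqref{eq:converse}.

At \(\eta=1\) we obtain \(\beta\le CK_1\) and \(\alpha\le C\sqrt{K_1}\), hence \(\Delta\le CK_1^{3/2}\). The last inequality in \eqref{eq:two-thirds} follows from Proposition~\ref{prop:upper} and \(D\le\Delta\).
\end{proof}

\begin{theorem}[Exact rigidity]
\label{thm:exact}
Fix \(\eta>0\). Then \(K_\eta(X)=1\) if and only if \(w^X=\sigma w\).
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq:ky}, and the case \(d=1\) is immediate. Suppose \(d\ge2\) and \(K_\eta=1\). The norm \(N(v)=\E|\langle X,v\rangle|=w^X(\{\pm v\})\) then satisfies
\(N(Av)N(A^{-1}v)\ge N(v)^2\) for all symmetric \(A\) close to \(I\).

Let \(v\) be a unit vector at which \(N\) is differentiable, and let \(u\perp v\) be a unit vector. Fix a small \(\lambda>0\), and set
\(A=I+\lambda uu^\top+s(uv^\top+vu^\top)\). As \(s\to0\),
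\[
    Av=v+su,\qquad A^{-1}v=v-\frac{s}{1+\lambda}\,u+O(s^2),
\]
and so
\[
    N(Av)N(A^{-1}v)=N(v)^2+\frac{s\lambda}{1+\lambda}\,N(v)\langle\nabla N(v),u\rangle+o(s).
\]
Both signs of \(s\) are allowed, so \(\langle\nabla N(v),u\rangle=0\). Thus the locally Lipschitz function \(N(v)/|v|\) has zero gradient almost everywhere on \(\R^d\setminus\{0\}\), and is constant.

Define an even measure on the sphere by \(\nu(B)=\E\bigl[|X|;\,X\ne0,\ X/|X|\in B\bigr]\). Its cosine transform \(v\mapsto\int|\langle u,v\rangle|\,d\nu(u)\) equals \(N\). An even finite measure is determined by its cosine transform \citep[Section~3.5]{schneider2014}, so \(\nu\) is uniform. Hence \(w^X(T)=\int h_T\,d\nu=\sigma w(T)\).
\end{proof}

\section{Sharp Losses for Non-Gaussian Scores}
\label{sec:losses}

\subsection{Laws with coordinate symmetry}

\begin{theorem}[Dependence on the anisotropy]
\label{thm:symmetric}
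Let \(d\ge3\), and suppose that the law of \(X\) is invariant under permutations and sign changes of the coordinates. Then \(K\asymp D^2\), and
\[
    K_\eta\asymp1+\eta D+\eta^4D^2\qquad(0<\eta\le1).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bounds. Choose \(T\) and a contraction \(M\) with \(w^X(MT)\ge\frac D2w^X(T)\). Split the coordinates into at most five blocks of size at most \(m=\lfloor d/3\rfloor\), with projections \(P_i\). Each \(P_j\) is an average of two diagonal sign matrices, so \(w^X(P_jT)\le w^X(T)\). Hence some \(i,j\) satisfy
\[
    w^X(P_iMP_jT)\ge\frac D{50}\,w^X(T)\ge\frac D{50}\,w^X(P_jT).
\]

Let \(I_0,I_1,I_2\) be the coordinate embeddings of \(\R^m\) onto three disjoint blocks. By permutation invariance, \(\psi(S):=w^X(I_aS)\) does not depend on \(a\). The last display provides a set \(S\ne\{0\}\) in \(\R^m\) and a contraction \(U\) of \(\R^m\) with \(\psi(US)\ge\frac D{50}\psi(S)\). By convexity we may take \(U\) orthogonal.

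Apply Lemma~\ref{lem:three} to \((I_0U,I_1,I_2)\). Apply Lemma~\ref{lem:first} to the set \(I_1S\) and the symmetric contraction \(I_0UI_1^\top+I_1U^\top I_0^\top\). We obtain
\[
    \frac D{50}\le\frac{150\sqrt{K_\eta}}{\eta^2},
    \qquad
    \frac D{50}\le\frac{16K_\eta}{\eta}.
\]
Together with \(K_\eta\ge1\) and \(K\ge K_1\), these are the lower bounds.
\end{proof}

\subsection{Independent coordinates}

Let \(\xi\) be a nonzero symmetric random variable such that, for some \(L\ge1\),
\begin{equation}
\label{eq:regular}
    \|\xi\|_p\le L\,\frac pq\,\|\xi\|_q<\infty\qquad(1\le q\le p).
\end{equation}
Put \(\rho(p)=\|\xi\|_p/\sqrt p\), and let \(\rho_+\) and \(\rho_-\) be its maximum and minimum on \([1,\ell]\). Markov's inequality and the Paley--Zygmund inequality, applied to \(|\xi|^p\), give
\begin{equation}
\label{eq:tails}
    \Prob\bigl(|\xi|>e\|\xi\|_p\bigr)\le e^{-p},
    \qquad
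    \Prob\bigl(\xi\ge\tfrac12\|\xi\|_p\bigr)\ge\tfrac18(2L)^{-2p}\ge e^{-\lambda p}
\end{equation}
for all \(p\ge1\), where \(\lambda:=\log(32L^2)\).

\begin{theorem}[Loss for i.i.d.\ coordinates]
\label{thm:iid}
Let the coordinates of \(X\) be independent copies of \(\xi\), and put \(R=\rho_+/\rho_-\). With constants depending only on \(L\),
\begin{equation}
\label{eq:comparison}
    c\rho_-\,w(T)\le w^X(T)\le C\rho_+\,w(T)\qquad\text{for all }T,
\end{equation}
and \(D\asymp\Delta\asymp R\). For \(d\ge3\) and \(0<\eta\le1\),
\[
    K\asymp R^2,\qquad K_\eta\asymp1+\eta R+\eta^4R^2 .
\]
\end{theorem}

\begin{proof}
The comparison \eqref{eq:comparison} is verified in Appendix~\ref{app:comparison}. It gives \(D\le\Delta\le CR\). By Theorem~\ref{thm:symmetric}, it remains to show that \(D\ge cR\).

Let \(N=\lfloor d/\lceil\ell\rceil\rfloor\). Since \(R\le L\ell\) and \(D\ge1\), we may assume that \(d\) is so large that \(\log N\ge\lambda+\ell/4\). For \(p\in[1,\ell]\), put \(k=\lceil\ell/p\rceil\), so that \(\ell\le kp\le2\ell\). Choose disjoint coordinate blocks \(B_1,\ldots,B_N\) of size \(k\), and let
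\[
    T_p:=\{\pm k^{-1/2}\mathbf 1_{B_j}:j\le N\}.
\]
All the sets \(T_p\) are orthogonal images of one another. It therefore suffices to prove
\begin{equation}
\label{eq:blocks}
    w^X(T_p)\asymp\sqrt k\,\|\xi\|_p\asymp\sqrt\ell\,\rho(p).
\end{equation}

For the upper bound, \eqref{eq:regular} and \eqref{eq:tails} at exponent \(p+u\) show that
\[
    \Prob\bigl(|\xi|>eL\|\xi\|_p(1+u/p)\bigr)\le e^{-u}\qquad(u\ge0).
\]
Thus \(|\xi|\) is stochastically dominated by \(eL\|\xi\|_p(1+\mathcal E/p)\), with \(\mathcal E\) standard exponential. A sum of \(k\) independent standard exponentials has \(L^q\) norm at most \(k+q\). Taking \(q=kp\ge\log N\), we get
\[
    w^X(T_p)\le\frac{N^{1/q}}{\sqrt k}\,\Bigl\|\sum_{i\in B_1}|X_i|\Bigr\|_q
    \le3e^2L\sqrt k\,\|\xi\|_p .
\]

For the lower bound, let \(\theta=1/(24\lambda)\), \(k'=\lceil\theta k\rceil\) and \(p'=\max\{1,\theta p\}\). Then
\[
    \lambda k'p'\le\lambda(1+3\theta kp)\le\lambda+\ell/4\le\log N .
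\]
By Jensen's inequality, keeping only \(k'\) coordinates in each block cannot increase the width. By \eqref{eq:tails}, the retained coordinates of a given block are all at least \(\frac12\|\xi\|_{p'}\) with probability at least \(1/N\). The blocks are independent, so
\[
    w^X(T_p)\ge(1-e^{-1})\,\frac{k'}{2\sqrt k}\,\|\xi\|_{p'}
    \ge\frac{\theta^2}{4L}\sqrt k\,\|\xi\|_p .
\]
This proves \eqref{eq:blocks}.
\end{proof}

The following laws satisfy \eqref{eq:regular} with a universal \(L\).
\begin{center}
\begin{tabular}{lll}
\toprule
Coordinate law & Order of \(\|\xi\|_p\) & Order of \(K\)\\
\midrule
Rademacher & \(1\) & \(\log d\)\\
Laplace & \(p\) & \(\log d\)\\
density proportional to \(e^{-|x|^r}\), \(r\ge1\) & \(p^{1/r}\) & \((\log d)^{|1-2/r|}\)\\
normalized sum of \(n\) random signs & \(\sqrt{\min\{p,n\}}\) & \(1+(\log d)/n\)\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[Three regimes]
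For Rademacher and Laplace coordinates, \(K_\eta\) is bounded when \(\eta\le\ell^{-1/2}\). It has order \(\eta\sqrt\ell\) when \(\ell^{-1/2}\le\eta\le\ell^{-1/6}\), and order \(\eta^4\ell\) when \(\ell^{-1/6}\le\eta\le1\). The loss can therefore diverge along metrics that converge to the identity.

The set \(\{\pm e_i:i\le d\}\) shows that \(\beta\asymp\sqrt\ell\) in the Rademacher case and \(\alpha\asymp\sqrt\ell\) in the Laplace case. Hence the last two regimes show that both powers of \(\eta\) in \eqref{eq:converse} are optimal.
\end{remark}

\subsection{Sharpness of the exponents}

Rademacher vectors attain the exponent \(2\) in \eqref{eq:two-thirds}. The next example attains the exponent \(2/3\). In fact, it attains both sides of \eqref{eq:converse} at once.

\begin{theorem}[An extremal isotropic vector]
\label{thm:exponents}
For every \(d\ge3\), there is an isotropic vector \(X\) with independent symmetric coordinates such that
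\[
    K(X)\asymp\ell,\qquad\alpha(X)\asymp\ell^{1/2},\qquad\beta(X)\asymp\ell .
\]
\end{theorem}

\begin{proof}
Let \(X_1\) equal \(\pm\ell\) with probability \(1/(2\ell^2)\) each, and \(0\) otherwise. Let the other coordinates be Laplace variables of variance one. Then \(\sigma\asymp1\). The set \(\{\pm e_1\}\) gives \(\beta\ge c\ell\), and the set \(\{\pm e_i:i\ge2\}\) gives \(\alpha\ge c\sqrt\ell\). By Theorem~\ref{thm:converse}, it remains to prove \(K\le C\ell\).

Let \(P=I-e_1e_1^\top\). We first show that, for \(A\succ0\), \(t\ne0\), \(u=At\) and \(v=A^{-1}t\),
\begin{equation}
\label{eq:root}
    |Pt|^2\le9\bigl(|u|\,|Pv|+|v|\,|Pu|\bigr).
\end{equation}
After rescaling \(A\) and \(t\), we may assume \(|u|=|v|=1\). Put \(\theta=|Pu|+|Pv|\). Since \(\langle u,v\rangle=|t|^2>0\), the angle between \(u\) and \(v\) equals the angle between the lines they span. Comparing both lines with \(\R e_1\) gives
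\[
    |u-v|\le\arcsin|Pu|+\arcsin|Pv|\le\frac\pi2\,\theta .
\]
Since \((a-1)^2\le|a^2-1|\) for \(a>0\), the spectral theorem and Cauchy--Schwarz give
\[
    |t-v|^2=\langle(A-I)^2v,v\rangle\le|(A^2-I)v|=|u-v| .
\]
Thus \(|Pt|\le|Pv|+\sqrt{\pi\theta/2}\le3\sqrt\theta\), which proves \eqref{eq:root}.

Sign invariance and \eqref{eq:comparison} for the Laplace coordinates give, for every \(S\),
\begin{equation}
\label{eq:example-widths}
    \max\bigl\{\ell^{-1}h_S(e_1),\ c\,w(PS)\bigr\}\le w^X(S)\le C\sqrt\ell\,w(S).
\end{equation}
For a segment we have the better bound \(w^X([-z,z])\le\ell^{-1}|z|+|Pz|\).

Given \(A\succ0\) and \(T\), rescale both so that \(w^X(AT)=w^X(A^{-1}T)=1\). By \eqref{eq:example-widths}, \(w(PA^{\pm1}T)\le C\), and every \(t\in T\) satisfies
\(|PA^{\pm1}t|\le C\) and \(|A^{\pm1}t|\le C\ell\).
The identity \(|t|^2=\langle At,A^{-1}t\rangle\) and \eqref{eq:root} now give
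\[
    |t|\le C\ell,\qquad|Pt|\le C\sqrt\ell\qquad(t\in T).
\]

Let \(M=(A+A^{-1})^{-1}P(A+A^{-1})\). By Lemma~\ref{lem:basic},
\[
    w(MT)\le\tfrac12\bigl(w(PAT)+w(PA^{-1}T)\bigr)\le C .
\]
Hence \(w^X(MT)\le C\sqrt\ell\) and \(\rad(MT)\le C\). The matrix \(I-M\) has rank one, so \((I-M)T\subset[-z,z]\), where \(z=t-Mt\) for some \(t\in T\). This vector satisfies \(|z|\le C\ell\) and \(|Pz|\le C\sqrt\ell\). Therefore
\[
    w^X(T)\le w^X(MT)+w^X([-z,z])\le C\sqrt\ell,
\]
and \(K\le C\ell\).
\end{proof}

\subsection{The sample-size threshold}

We return to the normalized score \(S_n\). In this subsection, \(\zeta\) is symmetric, \(\E\zeta\zeta^\top=I_d\), and \(|\zeta|^2\le\Lambda\) almost surely. In the logistic model of Section~\ref{subsec:interpretation}, this is the bounded-leverage condition.

The next proof interpolates between a jump process and a Gaussian vector. This is an established method for convex comparison; see \citet{klein2006}.

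\begin{proposition}[A lower bound on arbitrary sets]
\label{prop:minoration}
For all \(n\) and \(T\),
\[
    w^{S_n}(T)\ge\frac18\min\Bigl\{1,\sqrt{n/\Lambda}\Bigr\}\,w(T).
\]
\end{proposition}

\begin{proof}
Let \(N\) be a unit-rate Poisson process independent of an i.i.d.\ sequence \((\zeta_i)_{i\ge1}\), and put \(Y_t=n^{-1/2}\sum_{i\le N(nt)}\zeta_i\). The sequence \(a_m=\E h_T(\sum_{i\le m}\zeta_i)\) is nondecreasing and subadditive. Hence \(a_m\le(1+m/n)a_n\), and
\begin{equation}
\label{eq:poisson}
    \E h_T(Y_1)\le2\,w^{S_n}(T).
\end{equation}

Let \(b=\sqrt{\Lambda/n}\) and \(f_s(x)=\E h_T(x+sg)\). Fix \(s>0\) and \(|v|\le b\). Since \(h_T\) is convex, \(u:=v^\top(\nabla^2f_s)v\) is the convolution of a nonnegative measure with the density \(\varphi_s\) of \(sg\). This density satisfies
\[
    \varphi_s(x+z)+\varphi_s(x-z)\ge2e^{-|z|^2/(2s^2)}\varphi_s(x),
\]
so \(u\) satisfies the same inequality. With \(r_0=\min\{1,s/b\}\), Taylor's formula gives
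\begin{align*}
    f_s(x+v)+f_s(x-v)-2f_s(x)
    &=\int_0^1(1-r)\bigl(u(x+rv)+u(x-rv)\bigr)\,dr\\
    &\ge2e^{-1/2}u(x)\int_0^{r_0}(1-r)\,dr
    \ \ge\ \frac{r_0}2\,u(x).
\end{align*}
Take \(v=\zeta/\sqrt n\) and use symmetry and isotropy. We obtain
\begin{equation}
\label{eq:generator}
    n\,\E\bigl[f_s(x+\zeta/\sqrt n)-f_s(x)\bigr]
    \ge\tfrac14\min\{1,s/b\}\,\Tr\nabla^2f_s(x).
\end{equation}

Set \(s_0=\frac14\min\{1,1/b\}\), \(s=s(t)=s_0(1-t)\) and \(F(t)=\E f_{s(t)}(Y_t)\). Since \(h_T\) is Lipschitz, \(F\) is continuous on \([0,1]\) and differentiable on \((0,1)\). The left side of \eqref{eq:generator} is the generator of \(Y\) applied to \(f_s\), and \(\partial_sf_s=s\Tr\nabla^2f_s\). Hence
\[
    F'(t)\ge\Bigl(\tfrac14\min\{1,s/b\}-s_0s\Bigr)\,\E\Tr\nabla^2f_s(Y_t)\ge0 .
\]
Thus \(\E h_T(Y_1)=F(1)\ge F(0)=s_0w(T)\), and \eqref{eq:poisson} completes the proof.
\end{proof}

\begin{theorem}[Sample size needed for a bounded loss]
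\label{thm:sample}
Let \(d\ge3\).
\begin{enumerate}[label=(\roman*)]
\item If \(n\ge\Lambda\), then \(K(S_n)\le C\bigl(1+\Lambda(\log d)/n\bigr)\).
\item Let \(\zeta\) be uniform on \(\{\pm\sqrt d\,e_i:i\le d\}\), so that \(\Lambda=d\). If \(x:=d(\log d)/n\ge e\), then
\[
    K_1(S_n)\ge c\max\Bigl\{\frac dn,\ \frac{x}{\log^2x}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For~(i), let \(\widehat\Sigma=n^{-1}\sum_i\zeta_i\zeta_i^\top\). The matrix Chernoff bound \citep[Theorem~5.1.1]{tropp2015} gives \(\E\|\widehat\Sigma\|\le e-1+\Lambda(\log d)/n\). Insert independent signs in \(S_n\), and use Jensen's inequality to replace them by Gaussian variables. This yields
\[
    w^{S_n}(T)\le\sqrt{\pi/2}\;\E w(\widehat\Sigma^{1/2}T)
    \le C\bigl(1+\Lambda(\log d)/n\bigr)^{1/2}w(T).
\]
Now use Proposition~\ref{prop:minoration} and \(K\le\Delta^2\).

For~(ii), the triangle inequality gives \(\E|\langle S_n,e_1\rangle|\le\sqrt{n/d}\). For \(u=d^{-1/2}(1,\ldots,1)\), the variable \(\langle S_n,u\rangle\) is a normalized sum of random signs, so \(\E|\langle S_n,u\rangle|\ge c\). Hence \(D\ge c\sqrt{d/n}\), and Theorem~\ref{thm:symmetric} gives \(K_1\ge cd/n\). If \(x>d^{1/4}\), then \(d/n\ge x/(4\log x)\), and we are done.

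Suppose that \(e\le x\le d^{1/4}\). Put \(\mu=n/d=(\log d)/x\) and \(k=\lfloor(\log d)/(4\log x)\rfloor\ge1\). The coordinates of \(\sqrt\mu\,Y_1\) are independent, and each is a difference of two independent Poisson variables of mean \(\mu/2\). Since \(2k/\mu\le x\), each coordinate equals \(k\) with probability at least
\[
    e^{-\mu}\Bigl(\frac{\mu}{2k}\Bigr)^k\ge e^{-\mu}x^{-k}\ge d^{-1/x-1/4}\ge\frac1d .
\]
For \(T=\{\pm e_i:i\le d\}\), \eqref{eq:poisson} therefore gives \(w^{S_n}(T)\ge ck/\sqrt\mu\). Since \(\sigma\le\sqrt{\pi/2}\) and \(w(T)\le C\sqrt{\log d}\), we get \(\alpha\ge c\sqrt x/\log x\). Theorem~\ref{thm:converse} gives \(K_1\ge c\alpha^2\), which proves~(ii).
\end{proof}

\begin{remark}[Scope]
The score in~(ii) comes from the logistic model with \(Z\) uniform on \(\{\sqrt d\,e_i:i\le d\}\). With \(T=\{\pm e_1\}\), it also shows that Proposition~\ref{prop:minoration} is optimal up to the factor \(8\). For \(n\ge d=\Lambda\), the two bounds in Theorem~\ref{thm:sample} differ by a factor of order at most \(\log^2x\). They determine the threshold \(d\log d\), but not the exact order of the loss below it. These results concern the linear score term and do not bound the Taylor remainder of the loss.
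\end{remark}

\section{The Sharp Primal--Inverse Inequality for Cones}
\label{sec:cones}

For a closed convex cone \(\cC\), let \(\Pi_\cC\) be the Euclidean projection onto it, and let \(\delta(\cC)=\E|\Pi_\cC g|^2\). If \(\cC\) is the descent cone of a regularizer, then \(\delta(G^{\pm1/2}\cC)\) are the recovery thresholds for Gaussian measurements with covariance \(G^{\pm1}\).

\begin{theorem}[Optimal conic constant]
\label{thm:cone}
Let \(G\succ0\) have condition number \(\kappa\). For every closed convex cone \(\cC\),
\begin{equation}
\label{eq:cone}
    \delta(G^{1/2}\cC)\,\delta(G^{-1/2}\cC)\ge\frac{4\kappa}{(1+\kappa)^2}\,\delta(\cC)^2 .
\end{equation}
For every \(\kappa\ge1\), there is a sequence of descent cones of norms, and of diagonal metrics with condition number \(\kappa\), along which both ratios \(\delta(G^{\pm1/2}\cC)/\delta(\cC)\) converge to \(2\sqrt\kappa/(1+\kappa)\).
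\end{theorem}

\begin{proof}
We may assume \(\delta:=\delta(\cC)>0\). Put
\[
    v=\Pi_\cC g,\qquad M=\E\,vg^\top,\qquad\Sigma=\E\,vv^\top .
\]
The map \(\Pi_\cC\) is Lipschitz and is the gradient of the convex function \(\frac12\operatorname{dist}^2(\cdot,\cC^\circ)\), where \(\cC^\circ\) is the polar cone. Gaussian integration by parts identifies \(M\) with the expected Hessian of this function. Hence \(M\) is symmetric and positive semidefinite. Since \(\langle g,v\rangle=|v|^2\), we have \(\Tr M=\Tr\Sigma=\delta\).

For \(A\succ0\), the vector \(Av\) lies in \(A\cC\), and \(g-\Pi_{A\cC}g\) lies in its polar. Therefore
\[
    0\le\Tr(AM)=\E\langle g,Av\rangle\le\E\langle\Pi_{A\cC}g,Av\rangle
    \le\sqrt{\delta(A\cC)\,\Tr(A^2\Sigma)} .
\]
Applying this to \(A=G^{\pm1/2}\) gives
\[
    \delta(G^{1/2}\cC)\,\delta(G^{-1/2}\cC)
    \ge\frac{\bigl(\Tr(G^{1/2}M)\,\Tr(G^{-1/2}M)\bigr)^2}{\Tr(G\Sigma)\,\Tr(G^{-1}\Sigma)} .
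\]
The numerator is at least \(\delta^4\) by Cauchy--Schwarz. For the denominator we use the usual proof of the Kantorovich inequality. If \(\lambda_-\) and \(\lambda_+\) are the extreme eigenvalues of \(G\), then
\(G+\lambda_-\lambda_+G^{-1}\preceq(\lambda_-+\lambda_+)I\).
Take the trace against \(\Sigma\) and apply the arithmetic--geometric mean inequality. This bounds the denominator by \(\delta^2(1+\kappa)^2/(4\kappa)\), and proves \eqref{eq:cone}.

For sharpness, let \(a,b>0\) and define
\[
    \cC(a,b):=\{(s,t,x)\in\R\times\R\times\R^m:\ s\ge a|x|,\ t\ge b|x|\}.
\]
The cone \(\cC(a,a)\) is the descent cone of the norm \(\max\{|s|,|t|\}+a|x|\) at \((-1,-1,0)\). On the intersection of \(\cC(a,b)\) with the unit ball, the largest value of \(|x|\) is \(r=(1+a^2+b^2)^{-1/2}\), and it is attained in every direction of \(\R^m\).

Write \(g=(g',g'')\in\R^2\times\R^m\). The norm \(|\Pi_{\cC(a,b)}g|\) is the maximum of \(\langle g,\cdot\rangle\) on that intersection, so it differs from \(r|g''|\) by at most \(|g'|\). Hence
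\begin{equation}
\label{eq:cone-example}
    \left|\sqrt{\delta(\cC(a,b))}-\sqrt{\frac m{1+a^2+b^2}}\right|\le\sqrt2 .
\end{equation}
Take \(G=\operatorname{diag}(\kappa^{1/2},\kappa^{-1/2},I_m)\). Then
\(G^{\pm1/2}\cC(a,a)=\cC(a\kappa^{\pm1/4},a\kappa^{\mp1/4})\), and
\[
    \lim_{m\to\infty}\frac{\delta(G^{\pm1/2}\cC(a,a))}{\delta(\cC(a,a))}
    =\frac{1+2a^2}{1+a^2(\kappa^{1/2}+\kappa^{-1/2})}.
\]
Letting \(a\to\infty\) gives the stated limit.
\end{proof}

\begin{remark}[Simultaneous improvement]
Take \(a=m^{-1/2}\) and \(\kappa=m^4\) in \eqref{eq:cone-example}. The isotropic threshold is then \((1-o(1))d\), while both deformed cones have statistical dimension less than \(6\). Thus \eqref{eq:ky} does not prevent a metric and its inverse from both improving recovery. For a given condition number, the best factor by which both thresholds can decrease is exactly \((1+\kappa)/(2\sqrt\kappa)\).
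\end{remark}

\appendix

\section{Verification of the Gaussian comparison}
\label{app:comparison}

We prove \eqref{eq:comparison}, with constants depending only on \(L\). We use the following comparison principle \citep[Lemma~4.6]{ledoux1991}. Suppose that \(Y\) and \(Z\) have independent symmetric coordinates and that, for some \(a>0\) and \(b\ge1\),
\[
    \Prob(|Y_i|>u)\le b\,\Prob(a|Z_i|>u)\qquad\text{for all }i\text{ and all }u>0 .
\]
Then \(w^Y(T)\le ab\,w^Z(T)\) for every \(T\).

\paragraph{(i) Upper bound.}
Write \(X=X'+X''\), where \(X_i'=X_i\mathbf 1\{|X_i|\le e\|\xi\|_{2\ell}\}\). Cauchy--Schwarz and \eqref{eq:tails} give \(\E|X_i''|\le\|\xi\|_2e^{-\ell}\le C\rho_+/d\). Hence, by \eqref{eq:elementary},
\[
    w^{X''}(T)\le C\rho_+\rad(T)\le C\rho_+w(T).
\]
For \(p\le\ell\), we have \(\|X_i'\|_p\le\rho_+\sqrt p\). For \(p\ge\ell\), we have \(\|X_i'\|_p\le e\|\xi\|_{2\ell}\le2eL\rho_+\sqrt p\). Thus \(X_i'\) is sub-Gaussian, and
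\(\Prob(|X_i'|>u)\le C\,\Prob(C\rho_+|g_1|>u)\) for all \(u>0\).
The comparison principle gives \(w^{X'}(T)\le C\rho_+w(T)\). Adding the two estimates proves the upper bound.

\paragraph{(ii) Lower bound.}
Write \(g=g'+g''\), where \(g_i'=g_i\mathbf 1\{|g_i|\le\sqrt{2\ell}\}\). Then \(\E|g_i''|=\sqrt{2/\pi}/(ed)\). By \eqref{eq:elementary}, \(w^{g''}(T)\le w(T)/e\), and so \(w^{g'}(T)\ge(1-e^{-1})w(T)\).

For \(0<u\le\sqrt{2\ell}\), put \(p=\max\{1,u^2/(2\lambda)\}\in[1,\ell]\). Then \(\frac12\|\xi\|_p>\rho_-u/(3\sqrt\lambda)\), and \eqref{eq:tails} gives
\[
    \Prob\Bigl(\frac{3\sqrt\lambda}{\rho_-}\,|\xi|>u\Bigr)
    \ge e^{-\lambda p}\ge e^{-\lambda}e^{-u^2/2}
    \ge e^{-\lambda}\,\Prob(|g_1'|>u).
\]
For \(u>\sqrt{2\ell}\), the last probability is zero. The comparison principle therefore yields \(w^{g'}(T)\le Cw^X(T)/\rho_-\), which proves the lower bound.

\end{document}
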